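\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\T{\mathcal{T}}
\def\M{\mathcal{M}}
\def\eps{\varepsilon}
\def\lb{\bar\lambda}
\DeclareMathOperator{\tconv}{tconv}

\begin{document}

\title{Near-optimal tropical abstractions of ReLU neural networks in logarithmic size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-optimal tropical abstractions in logarithmic size}
\institute{}
\maketitle

\begin{abstract}
Tropical polyhedra represent the ReLU function exactly, but lose precision on the affine part of a layer. Goubault et al.\ abstract the graph of an affine map on a box by its best enclosing zone, and refine it by subdivision. The limit of precision of the domain is the tropical convex hull of this graph. We show that the zone attains this limit exactly when all weights are $0$ or $1$. For every other layer, coming within $\eps$ of the limit takes $\Omega(1/\eps)$ extreme points or inequalities, whatever the subdivision. With auxiliary variables, we bring the size down to $O(\log(1/\eps))$ for each fixed layer, and we prove that this order is optimal. The construction extends to networks of any depth. In the octagonal variant of the domain, it approximates the graph itself, at a logarithmic cost per weight.
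\end{abstract}

\section{Introduction and related work}

Range analysis of a neural network asks for guaranteed relations between its inputs and outputs when the inputs vary in a box. An abstract domain for this task has to handle both affine maps and the activation $\mathrm{ReLU}(h)=\max(h,0)$. Convex polyhedra are exact on the former and lose precision on the latter. For tropical polyhedra, the situation is reversed.

Goubault, Palumby, Putot, Rustenholz and Sankaranarayanan~\cite{GPPRS} built an analysis on tropical polyhedra. Their main result, Theorems~1 and~2 of~\cite{GPPRS}, concerns the graph $\G_f$ of an affine map $f:\R^m\to\R^n$ on a box. It describes the best zone $\HH_f$ containing $\G_f$ by $m+n+1$ tropical inequalities, or as many extreme points. Their Theorems~4 and~5 add inequalities obtained by subdividing the box, without a bound on the remaining error.

Every tropical polyhedron containing $\G_f$ contains its tropical convex hull $\T_f$. In this paper we determine how fast $\T_f$ can be approached.

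\begin{example}[Running example]\label{ex:run}
Take a single neuron $h=(x_1+x_2)/2$, $y=\max(h,0)$, with inputs in $[-1,1]^2$. We want to bound $y$ when $x_1+x_2\le0$. The exact bound is $0$.

The zone $\HH_f$ contains $(x_1,x_2,h)=(0,0,1)$, so it only gives $y\le1$. A classically convex abstraction contains $(x_1,x_2,y)=(0,0,1/2)$, the midpoint of two reachable states, so it gives $y\le1/2$ at best.

We will come within $2^{-30}$ of $\T_f$, and obtain $y\le2^{-30}$, by abstracting the affine map with $190$ tropical inequalities and $93$ auxiliary variables. Without auxiliary variables, the same distance to $\T_f$ requires more than $89$ million inequalities, or at least $2^{28}$ extreme points.
\end{example}

\paragraph{Contributions.}
After the background of Section~\ref{sec:prelim}, we prove the following.
\begin{itemize}
\item Section~\ref{sec:mean} encodes the constraint $z\le\lambda u+(1-\lambda)v$, for $\lambda\in[1/3,2/3]$, with six tropical inequalities per bit of precision. All our upper bounds rest on this.
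\item Section~\ref{sec:hier} builds a hierarchy of abstractions of $\G_f$ (Theorem~\ref{thm:main}). The first level is $\HH_f$, each fixed level has polynomial size, and the last level is within $\eps$ of $\T_f$.
\item Section~\ref{sec:lower} gives lower bounds (Theorem~\ref{thm:lower}). Unless $\HH_f=\T_f$, the least size needed to come within $\eps$ of $\T_f$ is $\Theta(\log(1/\eps))$, and subdivision is exponentially more expensive.
\item Section~\ref{sec:multi} treats whole networks (Theorems~\ref{thm:deep} and~\ref{thm:oct}). In the octagonal variant, the cost for a generic neuron is optimal up to an absolute factor as $\eps\to0$ (Theorem~\ref{thm:octlower}).
\end{itemize}

\paragraph{Related work.}
Zones and octagons were developed as abstract domains by Min\'e~\cite{Mine1,Mine2}, and tropical polyhedra by Allamigeon, Gaubert and Goubault~\cite{SAS08}. We know of no tropical abstraction of affine layers tighter than those of~\cite{GPPRS}. In classical convexity, tight relaxations of one neuron or of a few neurons are studied in~\cite{Anderson,krelu}.

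Hill, Lamboglia and Pasley Simon~\cite{HLP} proved that the tropical convex hull of a classical polytope is a classical polytope, and classified the tropically convex halfspaces. Proposition~\ref{prop:hull} makes their description explicit for $\G_f$. Bodirsky and Mamino~\cite{BM} showed that tropically convex semilinear sets are definable from maxima, translations, strict order and the constraint $z\le(u+v)/2$; see also~\cite{AGS}. They write the last constraint as an infinite intersection of tropical inequalities. Our contribution is to compress exponentially many members of such a family into a short system. We are not aware of an earlier construction doing so.

The idea of gaining one bit of precision per group of auxiliary variables comes from the polyhedral approximation of the Lorentz cone by Ben-Tal and Nemirovski~\cite{BTN}. It also underlies Yarotsky's approximation of the square function~\cite{Yarotsky}. Both constructions use sums and scalings of variables, which are the operations missing here. The min-max-plus approximators of~\cite{LuoFan} likewise start with a classical linear layer.

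Finally, satisfiability of tropical inequalities is equivalent to solving mean-payoff games~\cite{AGG}, so our systems can be queried without eliminating variables. Recent preprints announce quasi-polynomial~\cite{OpenAI} and polynomial~\cite{LXF} algorithms for these games. Our proofs do not depend on them.

\section{Preliminaries and notations}\label{sec:prelim}

All variables are real, and distances are in the sup norm. A point $z\in\R^d$ is given an extra coordinate $z_0=0$.

\subsection{Zones, octagons and tropical polyhedra}

A \emph{zone} is defined by finitely many constraints $z_j-z_i\le c$, and an \emph{octagon} by constraints $\pm z_i\pm z_j\le c$, with $0\le i,j\le d$. A \emph{tropical inequality} has the form
\[
\max_{j\in J}(z_j+c'_j)\le\max_{i\in I}(z_i+c_i),
\]
with $I,J$ non-empty subsets of $\{0,\dots,d\}$. Its \emph{width} is $|I|$. It holds \emph{up to $\eps$} if it holds once $\eps$ is added to its right-hand side. A \emph{tropical polyhedron} is the solution set of finitely many tropical inequalities. Zones correspond to width $1$.

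The tropical convex hull $\tconv(G)$ of $G\subseteq\R^d$ consists of the finite componentwise maxima $\max_k(g^k+\alpha_k)$, with $g^k\in G$ and $\max_k\alpha_k=0$. Such combinations preserve tropical inequalities, so $\tconv(G)$ lies in every tropical polyhedron containing $G$.

\begin{definition}
A set $P$ is an \emph{$\eps$-optimal abstraction} of $G$ if $G\subseteq P$ and every point of $P$ is within distance $\eps$ of $\tconv(G)$.
\end{definition}

We use a quantitative form of tropical separation. Its proof, in Appendix~\ref{app:prelim}, relies on the usual projector of~\cite{CGQ,DS}.

\begin{lemma}\label{lem:sep}
Let $G$ be compact and non-empty, and let $\eps\ge0$. If $z$ satisfies up to $\eps$ every tropical inequality valid on $G$, then $z$ is within $\eps$ of $\tconv(G)$.
\end{lemma}

\subsection{Auxiliary variables}

A \emph{system} $\Sigma$ is a list of $N$ tropical inequalities in $z\in\R^d$ and in $q$ auxiliary variables. Its \emph{size} is $N+q$. Its concretization $\gamma(\Sigma)\subseteq\R^d$ is the projection of its solution set on $z$.

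By tropical Fourier--Motzkin elimination~\cite{FM}, $\gamma(\Sigma)$ is again a tropical polyhedron, so we stay in the same abstract domain. Auxiliary variables play the role that hidden neurons play in the multi-layer analysis of~\cite{GPPRS}.

The next lemma is a variant of the count of cells in a tropical hyperplane arrangement~\cite{DS}. It is also proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:count}
If $\Sigma$ has size $s$, then $\gamma(\Sigma)\subseteq\R^d$ is a union of at most $2^{s+d}$ zones.
\end{lemma}

\subsection{Feedforward ReLU networks}

A network $F:\R^m\to\R^n$ of depth $L\ge1$ is a composition of $L$ layers. Each layer is an affine map followed by ReLU, which may be omitted on any neuron. Inputs range over a box $K$ with non-empty interior. We write $d=m+n$ and $\G_F=\{(x,F(x))\mid x\in K\}\subseteq\R^d$.

\section{Abstraction of linear maps}

\subsection{Weighted means}\label{sec:mean}

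Fix $\lambda\in[1/3,2/3]$, a bound $D>0$ and an integer $k\ge0$. Put $\lb=1-\lambda$ and $\eta_i=2^{-i}D$. The system $\M_k(z;u,v)$ has auxiliary variables $s_{i,j}$, for $0\le i\le k$ and $j\in\Z/3\Z$. It starts with
\begin{gather}
u\le v+D,\qquad v\le u+D,\label{eq:range}\\
s_{0,0}\le v-\lambda D,\quad s_{0,1}\le u-\lb D,\quad
s_{0,2}\le\max(v-3\lambda D,\ u-3\lb D).\label{eq:init}
\end{gather}
For $0\le i<k$ and each $j$, it contains
\begin{equation}\label{eq:step}
\begin{aligned}
s_{i+1,2j}&\le\max(s_{i,j},\ s_{i,j+1}+\lambda\eta_i),\\
s_{i+1,2j}&\le\max(s_{i,j},\ s_{i,j+2}+\lb\eta_i).
\end{aligned}
\end{equation}
It ends with
\begin{equation}\label{eq:out}
z\le\max(s_{k,0},s_{k,1},s_{k,2})+\eta_k/2.
\end{equation}
There are $6k+6$ inequalities and $3k+3$ auxiliary variables.

\begin{proposition}[Tropical encoding of a weighted mean]\label{prop:mean}
If $|u-v|\le D$ and $z\le\lambda u+\lb v$, then $(z,u,v)$ extends to a solution of $\M_k(z;u,v)$. Conversely, every solution satisfies $z\le\lambda u+\lb v+2^{-k-1}D$.
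\end{proposition}

Appendix~\ref{app:mean} contains the proof. It starts from the identity
\[
\lambda u+\lb v=\max_{t\in\R}\,\min(u-\lb t,\ v+\lambda t).
\]
The three variables of level $i$ stand for this maximum restricted to three interleaved grids. Inequalities~\eqref{eq:step} halve the step of all three grids at once.

To compose these systems, we define a \emph{mean circuit} as an acyclic circuit on inputs $z_0,\dots,z_d$ with gates of the forms $u+c$, $\max(u,v)$, $\min(u,v)$ and $\lambda u+\lb v$, where $c\in\R$ and $\lambda\in[1/3,2/3]$. Gates of the last form are \emph{mean gates}. We write $g(z)$ for the value of gate $g$. The next two lemmas are proved in Appendix~\ref{app:circuit}.

\begin{lemma}\label{lem:circuit}
Consider a circuit with $M$ mean gates and $M'$ other gates, and let $D>0$ and $k\ge0$. There is a system of size at most $(9k+10)M+3M'$, with an auxiliary variable $t_g$ for each gate $g$, such that:
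\begin{enumerate}
\item every solution satisfies $t_g\le g(z)+2^{-k-1}DM$ for all $g$;
\item if the two arguments of every mean gate differ by at most $D$ at $z$, then $z$ extends to a solution with $t_g=g(z)$ for all $g$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:convex}
Let $p$ be a probability vector with at most $r$ positive entries, each at least $\theta>0$. Then $p\cdot z$ is computed by at most $(r-1)(1+\log_2(1/\theta))$ mean gates, all of whose values are convex combinations of $z_0,\dots,z_d$.
\end{lemma}

\subsection{From the zone to the tropical convex hull}\label{sec:hier}

Let $f(x)=Wx+b$ and $\T_f=\tconv(\G_f)$. All our notions are invariant under translation, so we assume $b=0$ and $K=\prod_l[-\rho_l,\rho_l]$. On $\G_f$ we then have $z_i=\sum_la_{i,l}x_l$, where $a_0=0$, the vectors $a_1,\dots,a_m$ are the unit vectors, and $a_{m+1},\dots,a_d$ are the rows of $W$.

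For an index $j$ and a probability vector $p$ on $\{0,\dots,d\}$, put
\[
\sigma_j(p)=\max_{g\in\G_f}(g_j-p\cdot g)=\sum_{l=1}^m\rho_l\Big|a_{j,l}-\sum_ip_ia_{i,l}\Big|.
\]
The graph thus satisfies the classical linear inequality
\begin{equation}\label{eq:mean}
z_j\le p\cdot z+\sigma_j(p).
\end{equation}
Taking for $p$ the unit vectors $e_i$ gives the zone $\HH_f$ of~\cite[Theorem~1]{GPPRS}:
\begin{equation}\label{eq:zone}
\max_j\big(z_j-\sigma_j(e_i)\big)\le z_i,\qquad i=0,\dots,d.
\end{equation}
We set $D=\max_{i,j}\sigma_j(e_i)$, so that $|z_i-z_j|\le D$ on $\HH_f$.

Let $p$ have support $J$. The pair $(j,p)$ is \emph{basic of order $|J|$} if $p$ is the only vector supported in $J$ that solves $\sum_ip_i=1$ together with some $|J|-1$ of the $m$ equations
\begin{equation}\label{eq:hyper}
\sum_ip_ia_{i,l}=a_{j,l},\qquad l=1,\dots,m.
\end{equation}
The order is at most $m+1$. A basic pair is determined by $j$, $J$ and the chosen equations, so at most $(d+1)^{r+1}m^{r-1}\le(d+1)^{2r}$ of them have order at most $r$.

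\begin{proposition}[Linear description of the hull]\label{prop:hull}
Let $1\le r\le m+1$ and $\eps\ge0$. Suppose that $z$ satisfies~\eqref{eq:mean} up to $\eps$ for all basic pairs of order at most $r$. Then $z$ satisfies up to $\eps$ every tropical inequality of width at most $r$ that is valid on $\G_f$. If $r=m+1$, this holds for all widths, and $z$ is within $\eps$ of $\T_f$. Conversely, $\T_f$ satisfies~\eqref{eq:mean} for all $j$ and $p$.
\end{proposition}

Let $p_W$ be the least positive entry of $p$ over all basic pairs, and let $\beta_W=\lceil1+\log_2(1/p_W)\rceil$. This number depends only on $W$. Our main result follows; it is proved together with Proposition~\ref{prop:hull} in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $1\le r\le m+1$, $0<\eps\le D$ and $\Lambda=\lceil\log_2(8rD/\eps)\rceil$. There is an explicit system $\Sigma_{r,\eps}$ of size at most
\[
22\,r\,(m+n+1)^{2r}\,\Lambda\,\min(\Lambda,\beta_W)
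\]
with the following properties.
\begin{enumerate}
\item $\G_f\subseteq\gamma(\Sigma_{r,\eps})\subseteq\HH_f$.
\item Every tropical inequality of width at most $r$ that is valid on $\G_f$ holds up to $\eps$ on $\gamma(\Sigma_{r,\eps})$.
\item For $r=m+1$, the set $\gamma(\Sigma_{r,\eps})$ is an $\eps$-optimal abstraction of $\G_f$.
\end{enumerate}
\end{theorem}

For $r=1$ the system is~\eqref{eq:zone}. For $r=2$ it entails, up to $\eps$, the inequalities of~\cite[Theorem~4]{GPPRS} for all subdivision points at once. For $r=m+1$ it entails, up to $\eps$, every inequality that any sound refinement could add.

The activation costs no further precision. Indeed, the map $(x,h)\mapsto(x,h,\max(h,0))$ commutes with tropical convex combinations and does not increase distances. Adding $y_i=\max(h_i,0)$, which takes two inequalities per neuron, therefore turns an $\eps$-optimal abstraction of $\G_f$ into one of the whole ReLU layer.

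\begin{example}[Running example]
In Example~\ref{ex:run}, the zone is given by $|x_l|\le1$, $|h|\le1$ and $|h-x_l|\le1$, and $D=2$. The basic pairs of order greater than one give
\[
h\le(x_1+1)/2,\qquad h\le(x_2+1)/2,\qquad h\le(x_1+x_2)/2.
\]
On the zone, the last inequality implies the other two. By Propositions~\ref{prop:mean} and~\ref{prop:hull}, the four inequalities~\eqref{eq:zone} together with $\M_k(h;x_1,x_2)$, for $\lambda=1/2$, form a $2^{-k}$-optimal abstraction. For $k=30$ this makes $190$ inequalities and $93$ auxiliary variables.
\end{example}

\subsection{Optimality of the size}\label{sec:lower}

\begin{theorem}\label{thm:lower}
If all entries of $W$ are in $\{0,1\}$, then $\HH_f=\T_f$. Otherwise, let $w\notin\{0,1\}$ be an entry in column $l$. Order $0,1,w$ as $\omega_1<\omega_2<\omega_3$, and for $\eps>0$ put
\[
\kappa=\frac{(\omega_3-\omega_2)(\omega_2-\omega_1)}{\omega_3-\omega_1},\qquad E=\frac{\kappa\rho_l}{\eps}.
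\]
Let $P$ be an $\eps$-optimal abstraction of $\G_f$.
\begin{enumerate}
\item If $P=\tconv(V)$ with $V$ finite, then $|V|\ge E$.
\item If $P$ is a finite union of zones, there are at least $E$ of them.
\item If $P$ is defined by $N$ tropical inequalities without auxiliary variables, then $N\ge(E-1)/d$.
\item If $P=\gamma(\Sigma)$, then $\Sigma$ has size at least $\log_2E-d$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:lower} for the proof. The first three items apply to every subdivision scheme, whether its result is stored by extreme points, by zones or by inequalities. In the running example, $\kappa=1/4$, so $E=2^{28}$ when $\eps=2^{-30}$.

Item~3, applied to $P=\T_f$ for all $\eps$, gives the first claim below. Item~4 and Theorem~\ref{thm:main} give the second.

\begin{corollary}
Fix $f$ and $K$, and suppose that some weight is not in $\{0,1\}$. Then $\T_f$ is not a tropical polyhedron. The least size of a system giving an $\eps$-optimal abstraction of $\G_f$ is $\Theta(\log(1/\eps))$ as $\eps\to0$.
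\end{corollary}

\section{Abstraction of multi-layered neural networks}\label{sec:multi}

\subsection{Tropical convex hull of a network}

The logarithmic rate holds at any depth, as shown in Appendix~\ref{app:deep}.

\begin{theorem}\label{thm:deep}
For every network $F$ and box $K$ there is a constant $C$ such that, for $0<\eps\le1/2$, some system of size at most $C\log_2(1/\eps)$ gives an $\eps$-optimal abstraction of $\G_F$.
\end{theorem}

The constant $C$ grows with the number of linear regions of $F$. The next construction avoids this dependence.

\subsection{Octagon abstractions}

In~\cite[Section~3.2]{GPPRS}, each variable has two copies $z^+$ and $z^-$, and a tropical polyhedron is read on the subspace $z^++z^-=0$. For a system in $(z^+,z^-)$, we accordingly put
\[
\gamma^\pm(\Sigma)=\{z\mid(z,-z)\in\gamma(\Sigma)\}.
\]
Only inputs and outputs are tied in this way, and auxiliary variables are not. Proposition~5 of~\cite{GPPRS} obtains the best octagon around one affine layer. We obtain the graph of a whole network, to any precision.

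Let $F$ have depth $L$, with $S$ non-zero weights and $\nu$ neurons besides the inputs. Let $R$ bound the absolute values of all inputs and neurons on $K$; interval arithmetic provides such a bound. Let $\Gamma\ge3$ be such that $\Gamma\ge3c|w|$ whenever $w$ is a weight of a neuron with $c$ non-zero incoming weights.

\begin{theorem}\label{thm:oct}
Let $0<\eps\le R$ and $k=\lceil\log_2(8(S+n)R\,\Gamma^L/\eps)\rceil$. There is an explicit system $\Sigma$ of size at most $(36k+40)(S+n)+15\nu$ such that
\begin{equation}\label{eq:tube}
\G_F\subseteq\gamma^\pm(\Sigma)\subseteq\{(x,y)\mid x\in K,\ \|y-F(x)\|_\infty\le\eps\}.
\end{equation}
\end{theorem}

For one neuron with $m$ inputs, this size is at most $36(m+1)\log_2(1/\eps)+O(1)$. For almost all weights, only the absolute factor can be improved.

\begin{theorem}\label{thm:octlower}
Let $F(x)=w\cdot x+b$, and suppose that no non-zero vector of $\{-1,0,1\}^{m+1}$ is orthogonal to $(w,-1)$. Then every system satisfying~\eqref{eq:tube} has size at least $m\log_2(1/\eps)-C$, where $C$ depends only on $w$ and $K$.
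\end{theorem}

Both theorems are proved in Appendix~\ref{app:oct}. Theorem~\ref{thm:oct} bounds the size of a representation, and not the cost of verification. The condition $z^++z^-=0$ is not tropically convex, and checking properties of ReLU networks is NP-hard in general~\cite{reluplex}.

\section{Conclusion and future work}

With auxiliary variables, tropical polyhedra approach the best tropically convex abstraction of an affine layer with an error exponentially small in their size. No faster rate is possible, except when the zone is already optimal.

Two questions on the dimension remain open. The last level of Theorem~\ref{thm:main} has a size bound exponential in $m$, and we do not know whether a size polynomial in $m$, $n$ and $\log(1/\eps)$ is possible there. For dense layers with many outputs, we do not know whether the factor $S$ in Theorem~\ref{thm:oct} is necessary. We have not implemented the constructions, and an experimental evaluation of level $r=2$ would be a natural next step.

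\appendix

\section{Proof of Lemmas~\ref{lem:sep} and~\ref{lem:count}}\label{app:prelim}

\begin{proof}[of Lemma~\ref{lem:sep}]
Indices range over $0,\dots,d$. For $g\in G$, put $\alpha(g)=\min_i(z_i-g_i)$. Let $\pi_j=\max_{g\in G}(g_j+\alpha(g))$, attained at a point $g^j$. Since $\alpha(g)\le z_j-g_j$, we have $\pi_j\le z_j$.

Every $g\in G$ satisfies $g_j\le\pi_j-\alpha(g)=\max_i(g_i-z_i+\pi_j)$. This is a tropical inequality in $g$ that is valid on $G$. Evaluating it at $z$ gives $z_j\le\pi_j+\eps$.

As $\pi_0=\max_g\alpha(g)=\alpha(g^0)$, the point $z'=\max_j(g^j+\alpha(g^j)-\pi_0)$ lies in $\tconv(G)$. Its coordinates are $z'_i=\pi_i-\pi_0$. Hence $z_i-z'_i=(z_i-\pi_i)-(z_0-\pi_0)$ is a difference of two numbers in $[0,\eps]$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:count}]
Let $\Sigma$ have $N$ inequalities and $q$ auxiliary variables. A \emph{selection} $\tau$ picks one term in each right-hand side. Let $Z_\tau$ be the zone on which each selected term is at least every term on either side of its inequality. The solution set is the union of the $Z_\tau$.

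Suppose that $Z_\tau$ and $Z_{\tau'}$ are non-empty, and that $\tau$ and $\tau'$ select each variable, including $z_0$, equally often. The sum of the terms of $\tau$ minus the sum of the terms of $\tau'$ is then constant. It is non-negative on $Z_\tau$ and non-positive on $Z_{\tau'}$, so it is zero. On $Z_\tau$, each term of $\tau$ is at least the corresponding term of $\tau'$, so the two must be equal. Thus $Z_\tau\subseteq Z_{\tau'}$, and by symmetry $Z_\tau=Z_{\tau'}$.

The number of distinct non-empty zones is therefore at most the number of multisets of size $N$ on $d+q+1$ variables, which is $\binom{N+d+q}{N}\le2^{N+q+d}$. Finally, the projection of a zone is a zone, since classical Fourier--Motzkin elimination preserves difference constraints. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

\begin{proof}
By~\eqref{eq:range}, in both directions we may fix $u,v$ with $\delta=u-v\in[-D,D]$. Put $\mu=\lambda u+\lb v$ and $\varphi(t)=\min(u-\lb t,\ v+\lambda t)$. The function $\varphi$ equals $v+\lambda t$ for $t\le\delta$ and $u-\lb t$ for $t\ge\delta$. Its maximum is $\varphi(\delta)=\mu$. For a grid $A\subset\R$, write $Q(A)=\max_{t\in A}\varphi(t)$, and put
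\[
A_{i,j}=-D+2j\eta_i+6\eta_i\Z,\qquad Q_{i,j}=Q(A_{i,j}).
\]
These depend only on $j$ modulo $3$.

\emph{Level $0$.} The maximum of $\varphi$ on a grid is attained at one of the two grid points surrounding $\delta$. For $A_{0,0}$ these are $-D$ and $5D$, and
\[
\varphi(-D)-\varphi(5D)=-\delta+(5\lb-\lambda)D\ge0,
\]
because $5\lb-\lambda\ge1$. For $A_{0,1}$ they are $-5D$ and $D$, and likewise $\varphi(D)-\varphi(-5D)=\delta+(5\lambda-\lb)D\ge0$. For $A_{0,2}$ they are $-3D$ and $3D$. So the right-hand sides of~\eqref{eq:init} are $Q_{0,0}$, $Q_{0,1}$ and $Q_{0,2}$.

\emph{From one level to the next.} We claim that, with $\eta=\eta_i$,
\begin{equation}\label{eq:rec}
Q_{i+1,2j}=\max(Q_{i,j},X),\quad\text{where }X=\min(Q_{i,j+1}+\lambda\eta,\ Q_{i,j+2}+\lb\eta).
\end{equation}
Put $A=A_{i,j}$ and $B=A+3\eta$. Then $A_{i,j+1}=B-\eta$, $A_{i,j+2}=B+\eta$ and $A_{i+1,2j}=A\cup B$. Expanding $\varphi(t-\eta)+\lambda\eta$ and $\varphi(t'+\eta)+\lb\eta$ gives
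\[
X=\max_{t,t'\in B}\min\big(u-\lb t+\eta,\ \ v+\lambda t,\ \ u-\lb t',\ \ v+\lambda t'+\eta\big).
\]
There are three cases for the inner minimum.
\begin{itemize}
\item If $t=t'$, it equals $\varphi(t)$.
\item If $t<t'$, its second and third terms show that it is at most $\varphi(t)$.
\item If $t>t'$, put $t''=t'+3\eta\in A$, so that $t\ge t''+3\eta$. Since $3\lb\ge1$, the first term is at most $u-\lb t''$. Since $3\lambda\ge1$, the fourth is at most $v+\lambda t''$. The minimum is thus at most $\varphi(t'')$.
\end{itemize}
Hence $Q(B)\le X\le Q(A\cup B)$, which proves~\eqref{eq:rec}.

By distributivity, the two inequalities~\eqref{eq:step} together say that
\[
s_{i+1,2j}\le\max\big(s_{i,j},\ \min(s_{i,j+1}+\lambda\eta,\ s_{i,j+2}+\lb\eta)\big).
\]
The right-hand side is non-decreasing in the variables, and $j\mapsto2j$ permutes $\Z/3\Z$. By induction, $s_{i,j}=Q_{i,j}$ is a solution of~\eqref{eq:init} and~\eqref{eq:step}, and every solution has $s_{i,j}\le Q_{i,j}$.

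\emph{Last level.} The union of the three grids $A_{k,j}$ has step $2\eta_k$, so it meets the interval $[\delta-2\lb\eta_k,\ \delta+2\lambda\eta_k]$. On this interval, $\varphi\ge\mu-2\lambda\lb\eta_k\ge\mu-\eta_k/2$. Therefore
\[
\mu\le\max_jQ_{k,j}+\eta_k/2\le\mu+\eta_k/2.
\]
With~\eqref{eq:out}, the left inequality gives the first claim and the right one gives the second. \qed
\end{proof}

\section{Proof of Lemmas~\ref{lem:circuit} and~\ref{lem:convex}}\label{app:circuit}

\begin{proof}[of Lemma~\ref{lem:circuit}]
For an input $u$, let $t_u$ denote that input itself. According to the form of a gate $g$ with arguments $u,v$, we impose
\[
t_g\le t_u+c,\qquad t_g\le\max(t_u,t_v),\qquad t_g\le t_u\ \wedge\ t_g\le t_v,\qquad\text{or}\quad\M_k(t_g;t_u,t_v).
\]
Counting $t_g$, a mean gate contributes $9k+10$ to the size, and any other gate at most $3$. Item~2 follows from the first part of Proposition~\ref{prop:mean}.

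Each gate is non-decreasing and commutes with adding a common constant to its arguments. So if $t_u\le u(z)+e$ and $t_v\le v(z)+e$, then $t_g\le g(z)+e$, with an extra $2^{-k-1}D$ for a mean gate. A path in the circuit contains at most $M$ mean gates, and item~1 follows by induction. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:convex}]
Adding the coordinates one at a time expresses $p\cdot z$ through at most $r-1$ convex combinations of two terms, both weights being at least $\theta$. Consider one of them, $\lambda u+\lb v$ with $\theta\le\lambda\le1/2$. While $\lambda<1/3$, we rewrite it as
\[
2\lambda\cdot\frac{u+v}{2}+(1-2\lambda)v.
\]
This uses one mean gate and doubles $\lambda$. After at most $\log_2(1/\theta)$ steps the weight lies in $[1/3,2/3]$, and one more gate completes the computation. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:hull} and Theorem~\ref{thm:main}}\label{app:main}

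\begin{proof}[of Proposition~\ref{prop:hull}]
By splitting left-hand sides, it suffices to consider a valid inequality $z_j\le\max_{i\in I}(z_i+c_i)$. Let $\Delta_I$ be the simplex of probability vectors supported in $I$. Since $\G_f$ is compact and convex, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\min_{p\in\Delta_I}\big(\sigma_j(p)-p\cdot c\big)=\max_{g\in\G_f}\min_{p\in\Delta_I}\big(g_j-p\cdot g-p\cdot c\big)\le0.
\end{equation}
The equations~\eqref{eq:hyper} cut $\Delta_I$ into polytopes on which $\sigma_j$ is affine. The minimum is thus attained at a vertex $p$ of one of them. Let $J$ be its support.

A vertex is determined by its active constraints. So among the vectors supported in $J$, the vector $p$ is determined by $\sum_ip_i=1$ and some of the equations~\eqref{eq:hyper}. Extracting a basis that contains $\sum_ip_i=1$ shows that $(j,p)$ is basic, of order at most $\min(|I|,m+1)$. If $|I|\le r$ or $r=m+1$, the hypothesis and~\eqref{eq:minimax} give
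\[
z_j\le p\cdot z+\sigma_j(p)+\eps\le p\cdot z+p\cdot c+\eps\le\max_{i\in I}(z_i+c_i)+\eps.
\]
For $r=m+1$, Lemma~\ref{lem:sep} then bounds the distance to $\T_f$.

Conversely, let $z=\max_k(g^k+\alpha_k)\in\T_f$; this identity also holds in coordinate $0$. Choose $k$ with $z_j=g^k_j+\alpha_k$. Then $z_j\le p\cdot(g^k+\alpha_k)+\sigma_j(p)\le p\cdot z+\sigma_j(p)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We start from the inequalities~\eqref{eq:zone}, and put $\theta=\eps/(4rD)$ and $\beta=\min(\Lambda,\beta_W)$. We then treat each basic pair $(j,p)$ of order between $2$ and $r$ as follows.

Let $\tilde p$ be obtained from $p$ by moving all entries smaller than $\theta$ onto a largest entry, which is at least $1/r>\theta$. The mass moved is at most $r\theta$, so
\begin{equation}\label{eq:round}
|\tilde p\cdot z-p\cdot z|\le r\theta D=\eps/4\qquad\text{on }\HH_f.
\end{equation}
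The positive entries of $\tilde p$ are at least $\max(\theta,p_W)$. By Lemma~\ref{lem:convex}, $\tilde p\cdot z$ is computed by $M\le(r-1)\beta$ mean gates. We add the system of Lemma~\ref{lem:circuit} for this circuit, with $k=2\Lambda$. We also add
\[
z_j\le t+\sigma_j(p)+\eps/4,
\]
where $t$ is the variable of the output gate, or $t=z_i$ if $\tilde p=e_i$.

\emph{Soundness.} At a point of $\G_f$, all gate values are convex combinations of the coordinates, so any two differ by at most $D$. Lemma~\ref{lem:circuit} allows $t=\tilde p\cdot z$, and the added inequality then holds by~\eqref{eq:mean} and~\eqref{eq:round}. This proves item~1.

\emph{Precision.} We have $2^{-\Lambda}rD\le\eps$ and $2^{-\Lambda}\beta\le1$, hence $2^{-k-1}DM\le\eps/2$. Every solution thus has $t\le\tilde p\cdot z+\eps/2$. By~\eqref{eq:round}, it satisfies~\eqref{eq:mean} up to $\eps$. Pairs of order $1$ are covered by~\eqref{eq:zone}. Items~2 and~3 now follow from Proposition~\ref{prop:hull}.

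\emph{Size.} Since $\Lambda\ge3$, each pair costs at most $(18\Lambda+10)(r-1)\beta+1\le22r\beta\Lambda$. The $d+1$ inequalities~\eqref{eq:zone} are charged to the pairs of order $1$. There are at most $(d+1)^{2r}$ pairs in all. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Suppose first that all $a_{i,l}$ are in $\{0,1\}$. For fixed $j$ and $l$, the numbers $a_{j,l}-a_{i,l}$ are all non-negative or all non-positive. Hence $\sigma_j(p)=\sum_ip_i\sigma_j(e_i)$, and each inequality~\eqref{eq:mean} is a convex combination of constraints of $\HH_f$. Proposition~\ref{prop:hull} with $\eps=0$ gives $\HH_f=\T_f$.

Now let $w\notin\{0,1\}$ be in column $l$. Choose indices $i_1,i_2,i_3$ whose coefficients $a_{i,l}$ are $\omega_1,\omega_2,\omega_3$. Put $\lambda=(\omega_2-\omega_1)/(\omega_3-\omega_1)$ and
\[
\psi(z)=\lambda(z_{i_2}-z_{i_3})+(1-\lambda)(z_{i_2}-z_{i_1}),\qquad\sigma=\max_{\G_f}\psi.
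\]
The inequality $\psi\le\sigma$ has the form~\eqref{eq:mean}, so it holds on $\T_f$. Therefore $\psi\le\sigma+2\eps$ on $P$.

On $\G_f$, the function $\psi$ does not depend on $x_l$. Starting from a maximizer and varying $x_l=t$, we obtain a segment of points $g(t)\in\G_f$, for $t\in[-\rho_l,\rho_l]$, on which $\psi=\sigma$.

Say that $v$ \emph{dominates} $g$ if $v_{i_2}-v_i\ge g_{i_2}-g_i$ for all $i$. Suppose that $v\in P$ dominates both $g(t)$ and $g(t')$, with $t\le t'$. We bound the first term of $\psi(v)$ using $g(t)$ and the second using $g(t')$:
\[
\sigma+2\eps\ge\psi(v)\ge\sigma+(1-\lambda)(\omega_2-\omega_1)(t'-t)=\sigma+\kappa(t'-t).
\]
Thus $t'-t\le2\eps/\kappa$. Covering $[-\rho_l,\rho_l]$ by sets of at most this diameter takes at least $E$ sets. Each item below exhibits such a cover.

\begin{enumerate}
\item Write $g(t)=\max_k(v^k+\alpha_k)$ with $v^k\in V$. A point $v^k$ attaining the maximum in coordinate $i_2$ dominates $g(t)$. So every $g(t)$ is dominated by a point of $V\subseteq P$.

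\item Let a zone $Z\subseteq P$ contain $g=g(t)$ and $g'=g(t')$. Put $u_i=\min(g_i-g_{i_2},\ g'_i-g'_{i_2})$ and $v_i=u_i-u_0$. Difference constraints are preserved by componentwise minima and by adding a constant to all $d+1$ coordinates. So $v\in Z$, and $v$ dominates both $g$ and $g'$. Each zone therefore covers a set of parameters of diameter at most $2\eps/\kappa$.

\item Along the segment, each right-hand side is a maximum of at most $d+1$ affine functions of $t$, and has at most $d$ breakpoints. The segment thus splits into at most $Nd+1$ pieces, on each of which one fixed term of every right-hand side is largest. Keeping only these terms defines a zone that contains the piece and lies in $P$. The argument of item~2 gives $Nd+1\ge E$.

\item If $\Sigma$ has size $s$, then item~2 and Lemma~\ref{lem:count} give $2^{s+d}\ge E$. \qed
\end{enumerate}
\end{proof}

\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

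\begin{proof}
Since $F$ is continuous and piecewise affine, $\G_F$ is a finite union of classical polytopes $G^\ell$. The function $\sigma^\ell_j(p)=\max_{g\in G^\ell}(g_j-p\cdot g)$ is affine on the cells of a finite polyhedral subdivision of the probability simplex. Let $V^\ell_j$ be the set of vertices of these cells, and put
\[
\Phi_j(z)=\max_\ell\ \min_{p\in V^\ell_j}\big(p\cdot z+\sigma^\ell_j(p)\big).
\]
Every $z\in\G_F$ lies in some $G^\ell$, and so satisfies $z_j\le\Phi_j(z)$.

Conversely, suppose that $z_j\le\Phi_j(z)+\eps$ for all $j$. Consider an inequality $z_j\le\max_{i\in I}(z_i+c_i)$ valid on $\G_F$, and let $\ell$ attain the maximum in $\Phi_j(z)$. The inequality is valid on $G^\ell$, and $\Delta_I$ is a face of the simplex. So~\eqref{eq:minimax}, applied to $G^\ell$, gives $p\in V^\ell_j\cap\Delta_I$ with $\sigma^\ell_j(p)\le p\cdot c$. Then $z_j\le p\cdot z+p\cdot c+\eps$, so the inequality holds up to $\eps$ at $z$. By Lemma~\ref{lem:sep}, $z$ is within $\eps$ of $\tconv(\G_F)$.

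By Lemma~\ref{lem:convex}, all the $\Phi_j$ are computed by one mean circuit that does not depend on $\eps$. Let $D$ bound the differences between the arguments of its mean gates on the compact set $\G_F$. We apply Lemma~\ref{lem:circuit} with the least $k\ge0$ such that $2^{-k-1}DM\le\eps$, and add $z_j\le t_{\Phi_j}$ for all $j$. By the two previous paragraphs, the result is $\eps$-optimal. Since $k\le\log_2(1/\eps)+O(1)$, it has the stated size. \qed
\end{proof}

\section{Proof of Theorems~\ref{thm:oct} and~\ref{thm:octlower}}\label{app:oct}

\begin{proof}[of Theorem~\ref{thm:oct}]
We build a mean circuit on $(x^+,y^+,x^-,y^-)$, and consider its values at $(x,y,-x,-y)$. A pair $(u^+,u^-)$ of gates or inputs \emph{carries} $\xi$ if its values are $(\xi,-\xi)$. The inputs carry the numbers $x_l$ and $y_i$, and $(z_0,z_0)$ carries $0$. The following operations on carried numbers are available.
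\begin{itemize}
\item Multiplication by $\omega\in[-1/3,1/3]$ takes the two mean gates $\frac{1+\omega}2u^\pm+\frac{1-\omega}2u^\mp$.
\item The average of $c$ numbers takes $2(c-1)$ mean gates. We split them recursively into groups of sizes $\lfloor c/2\rfloor$ and $\lceil c/2\rceil$, whose proportions lie in $[1/3,2/3]$ for $c\ge2$.
\item Adding a constant $b$ takes the two gates $u^\pm\pm b$.
\item ReLU takes the two gates $\max(u^+,z_0)$ and $\min(u^-,z_0)$.
\end{itemize}

For a neuron of layer $\ell$ with value $h$, we carry $h/\Gamma^\ell$. If it has $c\ge1$ non-zero weights $w_j$, applied to values $h_j$ of the previous layer, we use
\[
\frac1{\Gamma^\ell}\sum_jw_jh_j=\frac1c\sum_j\frac{cw_j}{\Gamma}\cdot\frac{h_j}{\Gamma^{\ell-1}},\qquad\Big|\frac{cw_j}{\Gamma}\Big|\le\frac13.
\]
This takes fewer than $4c$ mean gates. If $c=0$, we start from $0$. We then add the bias divided by $\Gamma^\ell$, and apply ReLU if it is present; ReLU commutes with positive scalings.

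For each output $i$, we multiply $y_i$ by $-\Gamma^{-L}$ and average the result with $F_i(x)/\Gamma^L$. With four more mean gates, we obtain a pair carrying
\[
\xi_i=\frac{F_i(x)-y_i}{2\Gamma^L}.
\]
In all, $M\le4(S+n)$ and $M'\le4\nu$.

Let $\Sigma$ be the system of Lemma~\ref{lem:circuit} for $D=2R$, with two additions. We require $0\le t_g$ for both gates $g$ of each pair carrying a $\xi_i$. We also impose $x\in K$ by one tropical inequality that bounds all $x^+_l$ and $x^-_l$ from above. The size is at most
\[
4(S+n)(9k+10)+12\nu+2n+1\le(36k+40)(S+n)+15\nu.
\]

At a point of $\G_F$, all arguments of mean gates lie in $[-R,R]$, and $\xi_i=0$. Item~2 of Lemma~\ref{lem:circuit} gives the first inclusion in~\eqref{eq:tube}. At a point of $\gamma^\pm(\Sigma)$, item~1 gives $0\le\pm\xi_i+2^{-k}RM$ for both signs. Hence $|F_i(x)-y_i|\le8(S+n)R\,\Gamma^L2^{-k}\le\eps$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:octlower}]
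Here $d=m+1$. Let $\chi>0$ be the least value of $|(w,-1)\cdot\xi|$ over non-zero $\xi\in\{-1,0,1\}^d$. Let $\Sigma$ have size $s$. By Lemma~\ref{lem:count}, $\gamma(\Sigma)\subseteq\R^{2d}$ is a union of at most $2^{s+2d}$ zones. So $\gamma^\pm(\Sigma)$ is a union of at most that many octagons.

Let $z$ and $z+v$ lie in one such octagon $O$. For $t\ge0$, let $v^t$ be obtained by clipping each coordinate of $v$ to $[-t,t]$. Clipping is odd, non-decreasing and $1$-Lipschitz. So for any choice of signs, $\pm v^t_i\pm v^t_j$ lies between $0$ and $\pm v_i\pm v_j$. It follows that $z+v^t\in O$.

The value of $F(x)-y$ at $z+v^t$ is a piecewise affine function of $t\in[0,\|v\|_\infty]$, with at most $d$ pieces. On each piece, the derivative of $v^t$ is a non-zero vector of $\{-1,0,1\}^d$, so the slope is at least $\chi$ in absolute value. By~\eqref{eq:tube}, the function stays in $[-\eps,\eps]$. Each piece thus has length at most $2\eps/\chi$, and $\|v\|_\infty\le2d\eps/\chi$.

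The projection of $O$ on the inputs therefore has volume at most $(2d\eps/\chi)^m$. These projections cover $K$, so
\[
2^{s+2d}\,(2d\eps/\chi)^m\ge\operatorname{vol}(K).
\]
Taking logarithms gives the claim. \qed
\end{proof}

\end{document}
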